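# Existence of Minimax-Regret Equilibria for Games with Continuous Type Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimax regret lets agents reason strategically when they know which types their opponents may have, but not how likely these are. Hyafil and Boutilier proved that minimax-regret equilibria exist in finite games, and asked when they exist if type spaces are continuous. We extend their theorem to compact metric type and action spaces, continuous utilities, and arbitrary closed sets of possible type profiles. An exact equilibrium always exists once agents may condition on payoff-irrelevant signals. The signals reveal nothing about types if beliefs are continuous, are independent if beliefs are locally constant, and are absent if there are finitely many types. When some agent has no private information, each of these three conditions is also necessary. Without signals, equilibrium can fail even with two agents, three actions each, and an interval of types. For product priors we determine exactly when the type space already contains enough signals, and obtain exact equilibria whenever type spaces are closed cones of utility functions.

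## 1 Introduction

An agent that bids or bargains for a user often has only qualitative information about its rivals. It may know that a valuation lies in an interval, or that one cost exceeds another, without having a distribution over either. Hyafil and Boutilier [11] modeled such situations as games with *strict type uncertainty*, in which the prior is a set of type profiles and each agent minimizes its worst-case regret. Their main theorem is that a mixed *minimax-regret equilibrium* exists when agents, actions and types are finite in number.

Bounds and linear constraints, however, describe continuous type spaces. Hyafil and Boutilier left existence for such spaces open, and suggested that the conditions of Milgrom and Weber [16] for Bayesian games might be adapted. There is an obstacle with no Bayesian counterpart. One type in a continuum can determine an opponent's worst case. In a limit of finite games, many types that act differently may merge into this one type, which cannot reproduce all of their behavior by randomizing.

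In this paper we show that the obstacle is real, and determine what it takes to remove it. We allow a type to have several *copies*, distinguished by a payoff-irrelevant signal that is itself strictly uncertain. Our main result, Theorem 1, attaches to every closed prior a system of signals under which every continuous game has an exact equilibrium. For finite priors there are no signals, so the theorem contains that of [11]. Theorem 3 gives the converse. If some agent has no private information, existence in all games is characterized as follows.

| Signals allowed | Necessary and sufficient condition |
|---|---|
| Correlated, but revealing nothing about types | Beliefs are continuous |
| Independent | Beliefs are locally constant |
| None | There are finitely many types |

We also obtain results in which nothing is added to the game. For locally constant beliefs, and in particular for product priors, a type space over a compact parameter set guarantees equilibrium if and only if each non-isolated parameter is shared by infinitely many types (Theorem 2). This covers closed cones of utility functions. On ordinary interval type spaces with a product prior and private values, the amount by which types fail to best respond can be made arbitrarily small even when it is *summed over all types*.

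Section 2 reviews the model and earlier existence results. Section 3 introduces signals and proves existence. Section 4 proves necessity, and Section 5 lists some remaining questions.

## 2 Background

This section fixes the model, recalls what is known, and describes the limit operation used in the main proof.

### 2.1 Games with Strict Type Uncertainty

There are $N\ge2$ agents. Agent $i$ has a nonempty compact metric type space $\Theta_i$, and products of type spaces carry the maximum metric $d$. A *prior* is a closed set $T\subseteq\Theta=\times_i\Theta_i$ that projects onto every $\Theta_i$. The *belief* of type $\theta_i$ is
$$T(\theta_i)=\{\theta_{-i}:(\theta_i,\theta_{-i})\in T\}.$$

Beliefs are *continuous at* $\theta_i$ if $\operatorname{dist}(\theta_{-i},T(\theta_i'))\to0$ as $\theta_i'\to\theta_i$, for every $\theta_{-i}\in T(\theta_i)$. Since $T$ is closed, this is continuity in the Hausdorff metric. It holds on a dense $G_\delta$ set of types for every prior [8], and everywhere if $T$ is a convex polytope [19].

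We call $T$ a *block prior* if every agent's beliefs are locally constant, or equivalently, are continuous and take finitely many values. The level sets of $T(\cdot)$ then partition $\Theta_i$ into finitely many clopen *blocks*. Moving one coordinate within its block does not affect membership in $T$, so $T$ is a union of products of blocks. Finite priors and the *product prior* $T=\Theta$ are block priors.

A *game on* $T$ consists of nonempty compact metric action spaces $A_i$ and continuous utilities $u_i:A\times\Theta\to\mathbf R$, where $A=\times_iA_i$. It has *private values* if each $u_i$ depends on $\theta$ only through $\theta_i$, as in [11]. Let $X_i$ be the set of Borel probability measures on $A_i$ with the weak topology. It is compact, convex and metrizable. Utilities extend to mixed actions by expectation.

### 2.2 Minimax Regret

The *regret* of agent $i$ at mixed action profile $x$ and type profile $\theta$ is
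$$r_i(x,\theta)=\max_{a_i\in A_i}u_i(a_i,x_{-i},\theta)-u_i(x,\theta).$$
This function is continuous, and affine in $x_i$. A profile of strategies $\sigma_i:\Theta_i\to X_i$ is a *minimax-regret equilibrium* if, for every $i$ and $\theta_i$, the mixed action $\sigma_i(\theta_i)$ minimizes the *max regret*
$$\sup_{\theta_{-i}\in T(\theta_i)}r_i(x_i,\sigma_{-i}(\theta_{-i}),\theta)$$
over $x_i\in X_i$. We use the theorem of [11] in the following form, whose extension to compact action spaces is routine.

**Lemma 1** *If $T$ is finite, every game on $T$ has a minimax-regret equilibrium.*

*Proof:* Strategy profiles form a finite product of the sets $X_i$. The max regret of a type is continuous in the profile and convex in that type's own mixed action. Hence the best-response correspondence has a closed graph and nonempty convex values. Such a correspondence on a nonempty compact convex subset of a locally convex Hausdorff space has a fixed point [9]. ∎

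Later existence theorems have mainly varied the decision criterion. Ashlagi, Monderer and Tennenholtz [2] treat worst-case payoffs in concave games, and Azrieli and Teper [3] treat general uncertainty-averse preferences. Yang [20] allows compact action and state spaces and very general preferences, with finitely many types per agent. Aghassi and Bertsimas [1] study worst-case payoffs and also consider infinite type spaces, where their argument obtains compactness from equicontinuity of strategies. We place no such restriction on strategies. We know of no earlier characterization for minimax regret on continuous type spaces.

### 2.3 Limits along an Ultrafilter

Fix a nonprincipal ultrafilter on the positive integers. A property holds for *almost all* $n$ if it holds on a set in the ultrafilter. Every sequence in a compact metric space has a unique limit along the ultrafilter, written $\operatorname{Lim}$, and continuous maps preserve these limits. For compact metric $Y$, let $\mathcal K(Y)$ be the space of nonempty compact subsets of $Y$ with the Hausdorff metric. It is also compact.

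**Lemma 2** *If $K^n\in\mathcal K(Y)$, then $\operatorname{Lim}K^n=\{\operatorname{Lim}y^n:y^n\in K^n\text{ for all }n\}$. In particular, the set on the right is compact.*

*Proof:* Let $K=\operatorname{Lim}K^n$. If $y^n\in K^n$, then $\operatorname{dist}(y^n,K)$ is at most the Hausdorff distance between $K^n$ and $K$, so $\operatorname{Lim}y^n\in K$. Conversely, any $y\in K$ is the limit of points of $K^n$ nearest to it. ∎

## 3 Games with Payoff-irrelevant Signals

We now define signals and the corresponding equilibria, prove the existence theorem, and apply it to games in which no signals are added.

### 3.1 Definition

**Definition 1** An *extension* of a prior $T$ consists of sets $S_i$, surjections $p_i:S_i\to\Theta_i$, and a set $E\subseteq\times_iS_i$ that projects onto every $S_i$ and satisfies $p(E)=T$. Elements of $p_i^{-1}(\theta_i)$ are *copies* of $\theta_i$. Write $E(s_i)=\{s_{-i}:(s_i,s_{-i})\in E\}$. The extension is

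- *uninformative at* $\theta_i$ if $p_{-i}(E(s_i))=T(\theta_i)$ for every copy $s_i$ of $\theta_i$, and *uninformative* if this holds at all types;
- *independent* if $E=p^{-1}(T)$;
- *trivial* if every type has exactly one copy.

A copy is a type together with a signal, and $E$ lists the combinations that may occur. No probabilities are attached to signals. In an uninformative extension, a signal rules out no profile of opposing types. By induction, it also leaves all higher-order beliefs about types unchanged. In an independent extension, it does not restrict the opponents' signals either. Trivial extensions are independent, and independent extensions are uninformative.

### 3.2 Equilibrium in an Extension

Given a game on $T$ and strategies $\sigma_i:S_i\to X_i$, the *view* of a copy $s_i$ is the set of *scenarios* it considers possible:
$$V(s_i)=\{(p_{-i}(s_{-i}),\sigma_{-i}(s_{-i})):s_{-i}\in E(s_i)\}.$$
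For any view $V$, put
$$MR_i(x_i,\theta_i,V)=\sup_{(\theta_{-i},x_{-i})\in V}r_i(x,\theta).\tag{1}$$
This value is unchanged if $V$ is replaced by its closure. On compact views it is jointly continuous in $(x_i,\theta_i,V)$, because $r_i$ is uniformly continuous.

**Definition 2** The profile $\sigma$ is an *equilibrium in the extension* if $\sigma_i(s_i)$ minimizes $MR_i(\cdot,p_i(s_i),V(s_i))$ for every agent $i$ and every $s_i\in S_i$.

This is the minimax-regret equilibrium of [11] for type sets $S_i$ and prior $E$. There are no exceptional types and no approximation.

Several earlier ideas are related. Bade [4] and Riedel and Sass [17] let players use ambiguous, payoff-irrelevant devices in games of complete information. Bayesian games may lack measurable equilibria [18, 10], and correlation restores existence there [6]. It does so even when it must preserve beliefs; see Bergemann, Morris and Veiel [5]. Uninformative extensions are the qualitative analogue of that requirement. Compact possibility structures with continuous beliefs were studied by Mariotti, Meier and Piccione [15], whose belief hierarchies we use in Step 3 below. Using ultraproducts to pass from finite to infinite games is also an established method [12, 13].

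### 3.3 Existence of Equilibria

Without signals, the finite theorem fails in very simple games.

**Example 1** Two agents each choose an action in $\{0,1,2\}$. Agent 2 has one type, and receives 1 if the actions match and 0 otherwise. Let $y$ be its mixed action, and put $z=y_0-2/5$. Agent 1 has type $\theta\in[0,1]$, and its expected payoffs from actions $0,1,2$ are
$$0,\qquad z-\theta,\qquad 2z-3\theta.$$

Suppose $z>0$ in an equilibrium. Then types $1$, $3z/4$ and $0$ play actions $0$, $1$ and $2$, respectively. Agent 2 has max regret $1-\min_ay_a$, so $y_0=1/3$, contradicting $z>0$.

Suppose $z\le0$. Then every type $\theta>0$ plays 0, so agent 2 faces at most two mixed actions. Mixing equally between best replies to these gives max regret at most $1/2$. Its regret against action 0 is $1-y_0$, so $y_0\ge1/2$, contradicting $z\le0$.

The game therefore has no equilibrium, measurable or otherwise. Yet it satisfies the existence conditions of [16] under every probabilistic prior. The difficulty is that type 0 has only one copy.

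**Theorem 1** *Every prior $T$ has an extension, depending only on $T$, in which every game on $T$ has an equilibrium, and which has the following properties.*

*(a) It is uninformative at every type at which beliefs are continuous.*

*(b) It is independent if $T$ is a block prior.*

*(c) Every isolated type has exactly one copy.*

*Moreover, each game on $T$ has a continuous equilibrium in an extension satisfying (a)–(c) in which the $S_i$ are compact metric spaces, the $p_i$ are continuous, and $E$ is closed.*

*Proof:* **Step 1: the extension.** For each $n$, choose a finite $1/n$-net $\Theta_i^n\subseteq\Theta_i$ and a nearest-point map $\rho_i^n:\Theta_i\to\Theta_i^n$. Put $T^n=\rho^n(T)$. Since $\rho_i^n$ fixes the net, $T^n$ projects onto each $\Theta_i^n$.

Let $S_i$ consist of the sequences $s_i=(s_i^n)$ with $s_i^n\in\Theta_i^n$, two sequences being identified if they agree for almost all $n$. Define
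$$p_i(s_i)=\operatorname{Lim}s_i^n,\qquad E=\{s:s^n\in T^n\text{ for almost all }n\}.$$
The elements of $E(s_i)$ are represented by the sequences with $s_{-i}^n\in T^n(s_i^n)$ for all $n$. In particular, $E(s_i)$ is nonempty. For $\theta\in T$, the sequence $(\rho^n(\theta))$ lies in $E$ and has limit $\theta$. Conversely, $T^n$ lies within $1/n$ of the closed set $T$. Thus $p(E)=T$, and we have an extension.

For (a), suppose beliefs are continuous at $\theta_i=p_i(s_i)$, and let $\theta_{-i}\in T(\theta_i)$. Choose $t^n\in T(s_i^n)$ nearest to $\theta_{-i}$. Continuity gives $\operatorname{Lim}t^n=\theta_{-i}$. The points $\rho_{-i}^n(t^n)\in T^n(s_i^n)$ then define an element of $E(s_i)$ whose image is $\theta_{-i}$.

For (b), distinct blocks are at positive distance, so $\rho^n$ preserves blocks for large $n$. For such $n$ we have $T^n=T\cap\times_i\Theta_i^n$. Since $T$ is clopen, $s^n\in T$ for almost all $n$ exactly when $p(s)\in T$.

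For (c), a sequence with an isolated limit equals that limit for almost all $n$.

**Step 2: the equilibrium.** Fix a game. By Lemma 1, the game with the same utilities, type sets $\Theta_i^n$ and prior $T^n$ has an equilibrium $\sigma^n$. Denote its views by $V^n$, and set
$$\sigma_i(s_i)=\operatorname{Lim}\sigma_i^n(s_i^n).$$
Lemma 2 gives $V(s_i)=\operatorname{Lim}V^n(s_i^n)$. For every $x_i\in X_i$ and every $n$,
$$MR_i\big(\sigma_i^n(s_i^n),s_i^n,V^n(s_i^n)\big)\le MR_i\big(x_i,s_i^n,V^n(s_i^n)\big).$$
Taking limits and using the continuity of (1) shows that $\sigma$ is an equilibrium.

**Step 3: a compact metric version.** We merge copies that have the same hierarchy of beliefs about types and mixed actions. Define compact metrizable spaces
$$H_i^0=\Theta_i\times X_i,\qquad H_i^{k+1}=H_i^k\times\mathcal K(H_{-i}^k),$$
and maps $h_i^k:S_i\to H_i^k$ by
$$h_i^0=(p_i,\sigma_i),\qquad h_i^{k+1}(s_i)=\big(h_i^k(s_i),\,h_{-i}^k(E(s_i))\big).$$
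The same recursion applied to $T^n$ and $\sigma^n$ gives maps $h_i^{k,n}$ on $\Theta_i^n$. By Lemma 2 and induction on $k$, each $h_i^k$ is well defined and $h_i^k(s_i)=\operatorname{Lim}h_i^{k,n}(s_i^n)$.

Let $h_i=(h_i^k)_{k\ge0}$, a map into the compact metrizable space $\times_kH_i^k$. It too is the limit of its finite counterparts. Hence, by Lemma 2, the sets
$$S_i'=h_i(S_i),\qquad E'=h(E),\qquad h_{-i}(E(s_i))$$
are compact.

A compact subset of a countable product is determined by its projections to finitely many factors. The projection of $h_{-i}(E(s_i))$ to levels $0,\dots,k$ is determined by $h_{-i}^k(E(s_i))$, because level $k$ records the lower levels. That set is in turn recorded in $h_i(s_i)$. So $h_{-i}(E(s_i))$ depends only on $h_i(s_i)$, which gives
$$E'(h_i(s_i))=h_{-i}(E(s_i)).$$

Let $p_i'$ and $\sigma_i'$ be the two level-0 coordinates on $S_i'$. They are continuous, and $h_i(s_i)$ has the same type, mixed action and view as $s_i$. Thus $\sigma'$ is an equilibrium in the extension $(S',p',E')$, and (a) and (c) are inherited. If $E$ is independent, then $p'(h(s))\in T$ implies $s\in E$ and hence $h(s)\in E'$. So (b) is inherited too. ∎

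When $T$ is finite, (c) makes the extension trivial and we recover the theorem of [11]. The proof uses only that $r_i$ is continuous, and convex in $x_i$. Replacing $r_i$ by $-u_i$ therefore proves the same theorem for the worst-case-payoff criterion of [1, 2].

### 3.4 Equilibria without Added Signals

An independent extension can also be read as the original game. The sets $S_i$ are then the actual type sets, and $p_i(s_i)$ is a parameter that determines utilities and beliefs. For block priors we can say exactly which such type sets guarantee equilibrium.

**Theorem 2** *For an independent extension of a block prior $T$, the following are equivalent.*

*(i) Every game on $T$ has an equilibrium in the extension.*

*(ii) Every private-value game on $T$ with finite action sets has one.*

*(iii) Every non-isolated type has infinitely many copies.*

*Proof:* Clearly (i) implies (ii). That (ii) implies (iii) is Proposition 1 below, with $C$ the block of a non-isolated type that has finitely many copies and $j$ any other agent.

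Assume (iii) and fix a game. Theorem 1 gives a compact metric independent extension $(S',p',E')$ with a continuous equilibrium $\sigma'$. Each fiber of $p_i'$ is separable, and fibers over isolated types are singletons. So there are type-preserving maps $\varphi_i:S_i\to S_i'$ whose images are dense in every fiber. As both extensions are independent, $\varphi_{-i}(E(s_i))$ is dense in $E'(\varphi_i(s_i))$. Under $\sigma=\sigma'\circ\varphi$, the copy $s_i$ therefore has the same max regret function as $\varphi_i(s_i)$. Hence $\sigma$ is an equilibrium. ∎

For a product prior, then, one private integer per agent always suffices. In some natural models nothing needs to be added.

**Corollary 1** *A minimax-regret equilibrium exists, without signals, in each of the following cases.*

*(i) Action sets are finite, the types of each agent are the utility functions in a nonempty closed cone in $\mathbf R^A$, and all type profiles are possible.*

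*(ii) The game is on a block prior, each $A_i$ is a compact convex subset of a Euclidean space, and $u_i$ is strictly concave in $a_i$. Here the equilibrium can be taken pure and continuous.*

*Proof:* (i) The members of a cone that have norm 0 or 1 form a compact set. Normalization makes the cones an independent extension of the product prior on these sets. The zero function is isolated, and every other type has infinitely many copies. Positive scaling of a utility function does not change its best responses, so Theorem 2 applies.

(ii) Take the compact independent extension of Theorem 1. All copies of a type have the same compact view. Replacing a nondegenerate mixed action by its mean strictly lowers regret in every scenario, and hence lowers max regret. So best responses are pure. They are unique, since a mixture of two best responses is again one. All copies of a type thus act alike. The resulting strategy on $\Theta_i$ has a compact graph, and is therefore continuous. ∎

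Case (i) covers any prior information that consists of weak comparisons between lotteries for each agent, since these are homogeneous linear constraints on its utility function.

In Example 1 exact equilibrium is impossible, but we can come very close. The *excess* of a type is its max regret minus the least max regret it could achieve against the same opposing strategies.

**Corollary 2** *Consider a private-value game on a block prior with finitely many isolated types. For every $\varepsilon>0$ there is a Borel strategy profile, without signals, whose excesses sum to less than $\varepsilon$ over all agents and all types. In particular, all but countably many types best respond exactly.*

*Proof:* Split the blocks so that each isolated type is a block by itself. The other blocks have no isolated points. Take the compact independent extension and continuous equilibrium of Theorem 1, and let $G_i=\{(p_i(s_i),\sigma_i(s_i)):s_i\in S_i\}$. For a block $B\subseteq\Theta_i$, let $K_B$ be the compact set of mixed actions used by copies of types in $B$. It is a singleton if $B$ is.

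With private values, max regret depends on opposing strategies only through the closure of the set of mixed actions used on each block. Let $e_i(\theta_i,x_i)$ be the excess of playing $x_i$ at $\theta_i$ when these closures are the $K_B$. This function is continuous and vanishes on $G_i$.

The set $G_i$ is compact and projects onto $\Theta_i$, so it contains the graph of a Borel map $\tau_i$ [14]. For each non-singleton block $B$, take a sequence $(\theta^m,x^m)_{m\ge1}$ dense in $G_i\cap(B\times X_i)$. Given $\delta>0$, choose distinct $\eta^m\in B$ so close to $\theta^m$ that $e_i(\eta^m,x^m)<\delta2^{-m}$. Reset $\tau_i(\eta^m)=x^m$.

The strategies remain Borel, and $\tau_i(B)$ is a dense subset of $K_B$ for every block. The actual excesses are therefore $e_i(\theta_i,\tau_i(\theta_i))$. Their sum is at most $\delta$ times the total number of blocks. ∎

## 4 Necessity of the Conditions

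We now show that the conclusions of Theorem 1 cannot be obtained for larger classes of priors. Call an agent *uninformed* if it has a single type, as does a seller whose preferences are commonly known.

**Theorem 3** *Suppose some agent is uninformed. Then:*

*(a) every game on $T$ has an equilibrium in some uninformative extension if and only if beliefs are continuous;*

*(b) every game on $T$ has an equilibrium in some independent extension if and only if $T$ is a block prior;*

*(c) every game on $T$ has an equilibrium without signals if and only if $T$ is finite.*

The extensions in (a) and (b) may depend on the game, and no regularity is required of them or of the strategies. For a general prior, the theorem characterizes existence guarantees that survive the arrival of one uninformed agent. Some such hypothesis is needed: if every type determines the whole profile, playing a Nash equilibrium at each profile gives zero regret.

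Sufficiency is Theorem 1. Necessity follows from the three propositions below.

### 4.1 The Number of Signals

Let agent $i$ have actions $0,1,\dots,k+1$, where $k\ge0$. An *inspector* of $i$ is an agent who either guesses $i$'s action or abstains. A correct guess pays 1 and a wrong one pays 0. Abstaining pays a constant $\mu$ with
$$\frac1{k+2}<\mu<\frac1{k+1}.$$

**Lemma 3** *Let $K$ be the set of mixed actions of $i$ that a copy of the inspector considers possible. Let $z$ be the probability that this copy guesses in a best response.*

*(i) If the closure of $K$ contains all pure actions, then $z=0$.*

*(ii) If $K$ contains the pure action 0 and $|K|\le k+1$, then $z>0$.*

*Proof:* In both cases abstaining has max regret $1-\mu$. In (i), the inspector's average regret against the $k+2$ pure actions is $1-(1-z)\mu-z/(k+2)$, which exceeds $1-\mu$ if $z>0$. In (ii), mixing equally among best replies to the elements of $K$ gives max regret at most $1-1/(k+1)<1-\mu$. ∎

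**Proposition 1** *Let $\theta^*$ be a non-isolated type of agent $i$, and $C$ a clopen neighborhood of it. Suppose each type of some agent $j\ne i$ considers possible either all types in $C$ or none. For every $k\ge1$ there is a private-value game with finite action sets that has no equilibrium in any uninformative extension in which $\theta^*$ has at most $k$ copies.*

*Proof:* Choose distinct types $\theta^0,\theta^1,\ldots$ in $C\setminus\{\theta^*\}$ that converge to $\theta^*$. For $a=1,\dots,k+1$, define a closed set and a continuous cost by
$$Q_a=\{\theta^*\}\cup\{\theta^n:n\ge1,\ n\equiv a\bmod(k+1)\},$$
$$c_a(\theta_i)=\lambda\,d(\theta_i,\theta^*)+\operatorname{dist}(\theta_i,Q_a).$$
Take $\lambda$ so large that all costs exceed 1 at $\theta^0$ and outside $C$. Agent $j$ is an inspector of $i$. Agent $i$ receives 0 from action 0, and $\mathbf 1[j\text{ guesses}]-c_a(\theta_i)$ from action $a\ge1$. All other agents have one action.

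Suppose there is an equilibrium. Call a copy of $j$ *relevant* if its type considers the types in $C$ possible. Relevant copies exist. Since the extension is uninformative, each considers possible some copy of every type in $C$. Copies of types in $C$ face only relevant copies of $j$.

*Case 1: every relevant copy abstains with certainty.* Then action 0 is strictly best in every scenario for every copy of a type other than $\theta^*$. A relevant copy thus faces action 0 and at most $k$ other mixed actions. This contradicts Lemma 3(ii).

*Case 2: some relevant copy $s_j$ guesses with probability $z>0$.* For each $n$, choose a copy of $\theta^n$ that occurs together with $s_j$ in a profile of $E$. The copy of $\theta^0$ plays 0.

Let $n\ge1$ and $n\equiv a\bmod(k+1)$. For the copy of $\theta^n$, each other nonzero action is worse than $a$ by a fixed positive amount, and so is not used. Playing $a$ has max regret at most $c_a(\theta^n)$. Putting weight $q_n$ on 0 and the rest on $a$ gives regret at least $q_n(z-c_a(\theta^n))$ against $s_j$. Since $c_a(\theta^n)\to0$, we get $q_n\to0$.

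The mixed actions faced by $s_j$ therefore have every pure action in their closure. This contradicts Lemma 3(i). ∎

If $T$ is infinite, some $\Theta_i$ has a non-isolated point. Taking $C=\Theta_i$ and $j$ uninformed proves necessity in Theorem 3(c). It also shows that no fixed finite number of uninformative signals suffices.

### 4.2 Discontinuous Beliefs

For the rest of Section 4, agent $N$ is uninformed. Put $J=\{2,\dots,N-1\}$ and identify $\Theta_{-1}$ with $Y=\times_{j\in J}\Theta_j$. The hypotheses of the next two propositions each imply that $J$ is nonempty.

**Proposition 2** *If the beliefs of agent 1 are discontinuous at some type, there is a private-value game with finite action sets that has no equilibrium in any uninformative extension.*

*Proof:* There are types $\theta^0,\theta^1,\ldots\to\theta^*$ of agent 1, a profile $t^*\in T(\theta^*)$, and $\delta>0$ such that $\operatorname{dist}(t^*,T(\theta^n))>\delta$ for all $n$.

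Each $j\in J$ may raise a flag, which pays $\delta-d(\theta_j,t_j^*)$. Not raising it pays 0. In equilibrium, all flags are raised at $t^*$. At each profile in $T(\theta^n)$, some flag is certainly not raised.

Agent $N$ is an inspector of agent 1, with $k=0$. Agent 1 receives 0 from action 0, and from action 1 it receives
$$\mathbf 1[N\text{ guesses}]-\lambda\,d(\theta_1,\theta^*)-\mathbf 1[\text{all flags are raised}],$$
where $\lambda\,d(\theta^0,\theta^*)>1$.

Suppose every copy of $N$ abstains with certainty. Then action 1 is never better than action 0. For every copy of agent 1 it is strictly worse in some scenario. For copies of $\theta^*$, this is because they consider $t^*$ possible. So all copies play 0, contradicting Lemma 3(ii).

Suppose instead that some copy of $N$ guesses with probability $z>0$. It considers possible a copy of each $\theta^n$, and for these copies the flag term vanishes in every scenario. The copy of $\theta^0$ plays 0. As in Case 2 above, the weight that the copy of $\theta^n$ puts on 0 tends to zero. This contradicts Lemma 3(i). ∎

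This proves necessity in Theorem 3(a).

### 4.3 Independent Signals

It remains to show that independent signals fail whenever an agent has infinitely many different beliefs. We use a second kind of agent.

A *forecaster* chooses $b$ in a cube $[0,1]^m$ and receives $-\|b-w\|^2$, in the Euclidean norm. The *target* $w$ is a continuous function of the other agents' actions, with values in the cube. Let $W$ be the set of expected values of $w$ over the scenarios the forecaster considers possible. Write $e_\ell$ for the coordinate vectors.

**Lemma 4** *A forecaster has a unique best response. It is a pure action $c$ that depends only on $W$.*

*(i) Suppose $W$ consists of probability vectors. If $e_\ell\in W$, then $c_\ell\ge1/m$. If coordinate $\ell$ vanishes on $W$, then $c_\ell=0$.*

*(ii) Suppose $W$ consists of unit vectors. If $|W|\le3$, then $\|c\|^2\ge1/3$. If $W$ contains four pairwise orthogonal vectors, then $\|c\|^2\le1/4$.*

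*Proof:* If $w$ has mean $v$, a mixed action with mean $\bar b$ has regret $\|\bar b-v\|^2+\mathbb E\|b-\bar b\|^2$. The unique best response is therefore the center $c$ of the smallest ball containing $\overline W$.

Let $R$ be the radius of this ball. We use the standard fact that $c$ is a convex combination $\sum_v\alpha_vv$ of points of $\overline W$ at distance $R$ from $c$ [7]. In both (i) and (ii), $W$ lies in the unit ball, so
$$R^2=\sum_v\alpha_v\|v\|^2-\|c\|^2\le1-\|c\|^2.$$
For a unit vector $e\in W$, we also have $1-2c\cdot e+\|c\|^2\le R^2$. Hence
$$c\cdot e\ge\|c\|^2.\tag{2}$$

In (i), $c$ is a probability vector, so $\|c\|^2\ge1/m$ and (2) gives the first claim. The second holds because $c$ lies in the convex hull of $\overline W$.

In (ii), vectors in the cube have nonnegative inner products. If $|W|\le3$, then $\|c\|^2\ge\sum_v\alpha_v^2\ge1/3$. If $W$ contains four orthogonal vectors, then (2) and Bessel's inequality give $\|c\|^2\ge4\|c\|^4$. ∎

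Part (ii) lets the uninformed agent distinguish three kinds of opposing behavior from four. We build a game in which its response to either observation produces the other.

**Proposition 3** *If the sets $T(\theta_1)$ take infinitely many values, there is a private-value game that has no equilibrium in any independent extension.*

*Proof:* **Marks.** There is a $t^*\in Y$ such that, for every neighborhood $O$ of $t^*$, the sets $T(\theta_1)\cap O$ take infinitely many values. Otherwise a finite subcover of $Y$ would show that agent 1 has finitely many beliefs. The same is then true with $O\setminus\{t^*\}$ in place of $O$.

We can thus choose, inductively for $n\ge1$, a set $D_n$ of four types of agent 1 and a set $M_n\subseteq Y\setminus\{t^*\}$ of at most six profiles, called *marks*, such that:

- for any two types in $D_n$, some mark in $M_n$ belongs to the belief of exactly one of them;
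- $M_n$ lies within $1/n$ of $t^*$ and is disjoint from all earlier $M_{n'}$.

Marks accumulate only at $t^*$, and beliefs are closed. So there are pairwise disjoint open balls $B_t$ centered at the marks such that, for $t\in M_n$, the ball $B_t$ has radius at most $1/n$ and
$$B_t\cap T(\theta_1)=\emptyset\quad\text{whenever }\theta_1\in D_n\text{ and }t\notin T(\theta_1).\tag{3}$$
Each $B_t$ is a product of balls. Let $g_{t,j}:\Theta_j\to[0,1]$ be continuous, equal to 1 at $t_j$, and zero outside the $j$th factor of $B_t$.

Give the marks of each $M_n$ distinct labels $\ell(t)$, taken from $\{1,\dots,6\}$ for odd $n$ and from $\{7,\dots,12\}$ for even $n$. Choose continuous $\beta_n:[0,1]\to[0,1]$ equal to 1 on $[2^{-n},2^{1-n}]$ and zero outside $[\frac34 2^{-n},\frac54 2^{1-n}]$. Distinct $\beta_n$ with indices of the same parity have disjoint supports. Define
$$F_{j,\ell}(\theta_j,z)=\sum_n\ \sum_{t\in M_n:\,\ell(t)=\ell}\beta_n(z)\,g_{t,j}(\theta_j).$$
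For given $z$ and $\ell$, at most one mark has a nonzero coefficient $\beta_n(z)$ in this sum. Thus $F_j$ takes values in $[0,1]^{12}$, and $F_j(\cdot,0)=0$. Away from the point $(t_j^*,0)$ the sum is locally finite, so $F_j$ is continuous there.

**The game.** Each $j\in J$ chooses $a_j\in[0,1]^{12}$. Agent 1 is a forecaster in $[0,1]^{13}$ with target
$$w_\ell=\prod_{j\in J}a_{j,\ell}\quad(1\le\ell\le12),\qquad w_0=\max\Big\{0,\,1-\sum_{\ell\ge1}w_\ell\Big\}.$$

Take a finite continuous partition of unity on $[0,1]^{13}$ whose supports have diameter less than $1/13$. Normalize its vector of values to length 1. This gives a continuous map $\Phi$ into nonnegative unit vectors such that $\Phi(a)\perp\Phi(a')$ whenever $\|a-a'\|\ge1/13$. Agent $N$ is a forecaster with target $\Phi(a_1)$. Put
$$z=z(a_N)=\min\{1,\max\{0,\|a_N\|^2-1/4\}\}.$$

Agent $j\in J$ has utility
$$-\big(d(\theta_j,t_j^*)+z\big)\,\|a_j-F_j(\theta_j,z)\|^2.$$
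This is continuous, because $F_j$ is bounded and the first factor vanishes at its only possible discontinuity.

**There is no equilibrium.** Suppose there is one in an independent extension. All copies of $N$ have the same view. By Lemma 4 they choose the same pure action, which fixes $z$. Copies of agent 1 also play pure actions.

*Case 1: $z=0$.* Every copy of $j\in J$ with $\theta_j\ne t_j^*$ plays the zero vector. Hence $w=e_0$ at every type profile other than $t^*$. Let $W^*$ be the set of means of $w$ over all profiles of copies of $t^*$. By independence, every copy of agent 1 faces one of the three sets
$$\{e_0\},\qquad W^*,\qquad W^*\cup\{e_0\}.$$
Agent 1 therefore uses at most three actions. Lemma 4(ii) gives $\|a_N\|^2\ge1/3$, contradicting $z=0$.

*Case 2: $z>0$.* Every copy of $j\in J$ plays $F_j(\theta_j,z)$. For each $\ell\ge1$, the coordinate $w_\ell$ is either identically zero or vanishes outside the ball of a single mark labeled $\ell$. The balls are disjoint, so $w$ is a probability vector at every type profile.

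Choose $n$ with $\beta_n(z)=1$. For $t\in M_n$, we have $w=e_{\ell(t)}$ at $t$, and $w_{\ell(t)}=0$ outside $B_t$. Take two types in $D_n$ and a mark $t\in M_n$ that exactly one of them considers possible. By Lemma 4(i) and (3), that type's forecast has coordinate $\ell(t)$ at least $1/13$, while the other's has this coordinate equal to 0.

The four types in $D_n$ thus play actions at pairwise distance at least $1/13$. Agent $N$ considers all of them possible, and their images under $\Phi$ are orthogonal. Lemma 4(ii) gives $\|a_N\|^2\le1/4$, contradicting $z>0$. ∎

If $T$ is not a block prior, some agent has discontinuous beliefs or infinitely many beliefs. That agent is not uninformed, so we may number it 1. Independent extensions are uninformative, so Proposition 2 or Proposition 3 gives necessity in Theorem 3(b). This completes the proof of Theorem 3.

The classes in the theorem are distinct. With an uninformed agent added, the square $[0,1]^2$ requires signals, but independent ones suffice. The triangle $\{0\le\theta_1\le\theta_2\le1\}$ requires correlated signals. For $[0,\frac12]^2\cup[\frac12,1]^2$, no uninformative signals guarantee equilibrium.

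## 5 Concluding Remarks

We have extended the existence theorem for minimax-regret equilibria from finite games to continuous games with arbitrary closed priors. The conditions differ from those for Bayesian games: a product prior does not by itself guarantee existence, while continuity of beliefs is enough once uninformative signals are available. In the presence of an uninformed agent, our conditions are exact. For a mechanism designer, one consequence is that equilibria of ever finer discretizations need not converge to an equilibrium on the intended type space, since the limit may assign several behaviors to one type.

Several questions remain. Proposition 3 uses continuous action sets, and we do not know whether finite ones suffice for it. We have not characterized the priors that guarantee approximate equilibria without signals, nor obtained a full analogue of Theorem 3 when every agent has private information. Finally, our existence proof is nonconstructive. It would be useful to find simple, computable signal structures for priors given by linear constraints.
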